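# The Price of Curvature: Sharp Uplink Limits for Server-Directed Over-the-Air Learning of Quadratic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order methods for over-the-air federated learning avoid Hessian uploads by letting the parameter server (PS) infer curvature from noisy gradients. This paper determines how much can be saved in this way on convex quadratics in $d\ge2$ variables with condition number at most $\kappa$. The uplink is Gaussian, its signal-to-noise ratio $s$ is measured on the superposed signal, and the downlink is free. The PS decides which linear functionals of the loss are read. They are either sent in analog form, or read to $o(\log(1/\varepsilon))$ bits and coded arbitrarily. For fixed $d$ and $s$, reaching an optimality gap $\varepsilon\to0$ takes

$$(1+o(1))\,\frac{d\log(1/\varepsilon)+\lfloor (d-1)^2/4\rfloor\,\log\min\{\kappa,1/\varepsilon\}}{\log(1+s)}$$

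channel uses in the worst case. The lower bound allows Hessian uploads and has a non-asymptotic form valid in every dimension. A quasi-Newton method attains the formula using only linearly precoded gradients. For $\kappa\ge1/\varepsilon$, we also find the asymptotically exact cost when gradients may only be scaled. It is between two and eight times larger.

## I. Introduction

In federated learning (FL), a parameter server (PS) trains a model on data that remain with the clients. The PS repeatedly broadcasts a model, and the clients return information about their losses at that model. In a wireless network, the uplink usually limits the speed of this process.

### A. Communication-Efficient FL

The uplink cost can be lowered by shortening the rounds or by using fewer of them. Over-the-air computation (AirComp) does the former: the clients transmit simultaneously, and the channel adds their signals [2]. Newton-type methods do the latter, particularly on ill-conditioned losses. A Hessian has order $d^2$ entries, however, so fewer rounds need not mean fewer channel uses.

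### B. Second-Order Wireless FL

Hamidi, Bereyhi, Asaad and Poor [1] proposed to obtain both savings. In their method, GP-FL, the clients send scaled gradients, and the PS estimates the Hessian from the noisy aggregates through a Gaussian-process model, following [3]. Their analysis takes the accuracy of this estimate as a hypothesis. It therefore leaves open what an accurate estimate costs, and whether a method that only wants the minimizer has to pay that cost.

### C. Motivation and Contributions

Describing a minimizer takes order $d\log(1/\varepsilon)$ bits. One might hope that a good PS could learn only the curvature that matters along its trajectory, and so stay near this figure. We show that this is impossible even for quadratics, and we compute the excess. In the model of Section II, the contributions are as follows.

- **A converse.** Every linear analog scheme, and every coded scheme based on finite-precision readings chosen by the PS, pays a curvature term $\lfloor(d-1)^2/4\rfloor\log\min\{\kappa,1/\varepsilon\}$, up to a stated remainder (Theorem 1). This includes schemes that upload Hessian entries, sketches or Hessian-vector products.
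- **A matching method.** For fixed dimension and signal-to-noise ratio (SNR), precoded gradients attain the converse to first order as $\varepsilon\to0$ (Theorem 2). Hessian uploads thus bring no first-order gain.
- **The cost of leaving all curvature processing to the PS.** In the same limit, and for $\kappa\ge1/\varepsilon$, we determine the optimal number of rounds when the clients only scale their gradients (Theorem 3).

The lower bounds extend to any class of losses containing these quadratics. The upper bounds are proved for quadratics, with power measured on the superposed signal.

### D. Related Works

The $\Omega(d\log(1/\varepsilon))$ communication bound is due to Tsitsiklis and Luo [4]. Lin, Kostina and Hassibi [5] characterize the contraction of quantized gradient descent. Jha, Mayekar and Tyagi [6] establish over-the-air limits for Lipschitz stochastic optimization with one transmitter. These bounds have no term of order $d^2\log\kappa$. Costs of roughly that order appear in upper bounds that transmit a quantized preconditioner [7].

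Quadratic lower bounds are known for solving linear systems exactly, from scalar products [8] or from distributed integer data [9]. Lower bounds for approximate solution from exact gradients [10], [11] count queries, and $d+1$ such queries always suffice. Closest to our converse, Basu, Kerger and Molinaro [12] prove quadratic lower bounds for convex feasibility with one-bit oracles. They conjecture an $\Omega(d^2\log(1/\varepsilon))$ bound for minimization. Corollary 3 gives this bound for their inner-product oracle when $\varepsilon$ is polynomially small in $d$.

We use several earlier ideas. Small eigenvalues of random matrices drive the lower bound of [10]. Hiding a problem behind a steep random subspace appears in [13]. Lemma 2 is a standard change-of-measure converse [14]. Our algorithm combines pivoted elimination with the feedback recursion of Schalkwijk and Kailath [15].

### E. Notation

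Logarithms are natural. We write $n=d+1$ and $D=n(n+1)/2$, and $e_i$ is a standard basis vector. The space $\mathbb S^n$ of symmetric matrices carries the Frobenius norm $\|\cdot\|_F$. The seminorm $\|\Delta\|_\circ$ is the Frobenius norm with entry $(n,n)$ omitted. The map $\Pi$ deletes the last coordinate of a vector. The letter $c$ denotes absolute positive constants.

### F. Organization

Section II gives the model, and Section III proves the two lemmas behind the converses. Section IV describes the algorithm. Section V states the results, and Section VI concludes. The theorems are proved in the appendices.

## II. Preliminaries

### A. The Learning Problem

**Assumption 1.** The global loss is $f(\theta)=\frac12\theta^{\mathsf T}H\theta-b^{\mathsf T}\theta$ on $\mathbb R^d$, with $d\ge2$,

$$\kappa^{-1}I\preceq H\preceq I,\qquad b=H\theta^\star,\qquad \|\theta^\star\|\le1 .$$

We allow $\kappa=\infty$. For $0<\varepsilon\le1/e$, put

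$$\ell=\log\frac1\varepsilon,\qquad A=\min\{\log\kappa,\ell\},$$

$$\Phi=d\ell+\Big\lfloor\frac{(d-1)^2}4\Big\rfloor A=\Big\lfloor\frac{n^2}4\Big\rfloor A+d(\ell-A).\tag{1}$$

### B. Uplink Channel Model

In real channel use $t=1,\dots,N$, the PS receives $y_t=X_t+\xi_t$. Here $X_t$ is the superposed signal and the $\xi_t$ are independent standard Gaussians. The downlink is free and noiseless, and all parties share a random seed. After $N$ uses, the PS outputs $\hat\theta$.

A scheme *succeeds* if

$$f(\hat\theta)-f(\theta^\star)\le\varepsilon\qquad\text{and}\qquad\sum_{t=1}^NX_t^2\le sN .$$

It is *valid* if it succeeds with probability at least $2/3$ on every loss satisfying Assumption 1.

### C. Transmission Schemes

A *probe* is an affine function of $(H,b)$. Loss values, gradient entries and Hessian entries are probes, as are their linear combinations minus any offset. All choices of the PS below may depend on the seed and the past channel outputs.

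**Definition 1.**

1. In a *linear* scheme, each $X_t$ is a probe chosen by the PS.
2. A *raw* scheme is a linear scheme that works in rounds of $d$ uses. In each round, the PS chooses a model $\theta$ and a scalar gain $a$, and the transmitted vector is $a\nabla f(\theta)$.
3. In a *coded* scheme with resolution $J$, the PS names at most $J$ probes before each use. We call these probes *tests*. The transmitter learns which tests are nonnegative. The input $X_t$ is an arbitrary function of all test outcomes so far, the past outputs and the seed.

Rounding $m$ probes to a $w$-bit format takes at most $m2^w$ tests. Coded schemes therefore include arbitrary normalization, compression and channel coding of finite-precision gradients and Hessians, with unlimited memory. Some limit on access is necessary, since a transmitter that knew $(H,b)$ exactly could simply send the minimizer.

**Remark 1.** AirComp implements a linear scheme for any number of clients, because probes add across weighted local losses. Our constraint on $X_t$ is equivalent to a transmit power constraint for one client or for identical clients. For heterogeneous clients it is a relaxation: the converses still apply, but our algorithm does not control each client's power. Raw schemes have the uplink of [1], except that the gain is set from past receptions rather than from separately supplied gradient norms.

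## III. Why Hessian Estimation Is Necessary

### A. Solving Requires Measuring Every Direction

Let $Z$ be uniform on $\mathcal K=\{Z\in\mathbb S^n:Z\succeq0,\ \operatorname{tr}Z\le1\}$. This body has diameter at most 2. For $t\le1/n$, its subset $\{Z\succeq tI\}$ equals $tI+(1-nt)\mathcal K$, so

$$\Pr\{\lambda_{\min}(Z)\le t\}\le n^3t.\tag{2}$$

Also, $\mathcal K$ contains an entrywise cube of side $n^{-2}$ centered at $I/(2n)$. The $D$ free entries of $Z$ thus lie in $[-1,1]$ and have joint density at most $n^{2D}$.

Set $\tau=1/(100n^3)$ and $\delta=\tau^7$. Call $Z$ *regular* if $Z\succeq\tau I$, which holds with probability at least $0.99$. For regular $Z$, let $z^\star$ minimize $z^{\mathsf T}Zz$ subject to $z_n=1$, and let $\phi(Z)$ be the minimum. Then $\tau\le\phi\le1$, $\|z^\star\|\le\tau^{-1/2}$ and $Zz^\star=\phi e_n$. Since $Z\preceq I$, every $\hat z$ with $\hat z_n=1$ satisfies

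$$\|Z\hat z-\phi e_n\|^2\le(\hat z-z^\star)^{\mathsf T}Z(\hat z-z^\star)=\hat z^{\mathsf T}Z\hat z-\phi .\tag{3}$$

We say that $\hat z$ *solves* $Z$ if $Z$ is regular and the right side of (3) is at most $\delta^2$. In that case $\|\hat z\|\le2\tau^{-1/2}$.

**Lemma 1.** Let $Y$ be an observation of $Z$ with likelihood $p(Y\mid Z)$. Let $\hat z$ and $\Delta\in\mathbb S^n$ be functions of $Y$ with

$$\hat z_n=1,\qquad\|\Delta\|_F=1,\qquad\hat z^{\mathsf T}\Delta\hat z=0 .\tag{4}$$

Call the chord $\mathcal K\cap(Z+\mathbb R\Delta)$ *flat* if $p(Y\mid\cdot)$ varies on it by a factor of at most 8. Then

$$\Pr\{\text{the chord is flat and }\hat z\text{ solves }Z\}\le0.02 .$$

The idea is that a flat chord carries probability all the way to a singular matrix, where a bounded solution is an unlikely coincidence.

*Proof.* Condition on $Y$ and on the line $Z+\mathbb R\Delta$. Call this pair *rich* if the chord is flat and $\hat z$ solves $Z$ with conditional probability at least $0.01$. It suffices to show that $\Pr\{\text{rich}\}\le0.01$.

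Fix a rich pair. Orient $\Delta$ so that $\operatorname{tr}\Delta\le0$. In this direction the chord ends at a singular matrix $Z_0$. The chord also contains a regular matrix, so its length lies in $[\tau,2]$. By flatness, the conditional density on it lies in $[1/16,8/\tau]$.

Hence $\hat z$ solves two matrices $Z_1,Z_2$ on the chord at distance at least $\tau/1000$. By (3), $\|\Pi\Delta\hat z\|\le2000\delta/\tau$. By (4), the last entry of $\Delta\hat z$ is $-\langle\Pi\hat z,\Pi\Delta\hat z\rangle$. Therefore

$$\|\Delta\hat z\|\le\|\hat z\|\,\|\Pi\Delta\hat z\|\le4000\,\delta\tau^{-3/2}.$$

Every $Z$ on the chord consequently satisfies

$$\|Z\hat z-\phi(Z_1)e_n\|\le\delta+8000\,\delta\tau^{-3/2}.$$

With conditional probability at least $\delta/16$, the matrix $Z$ is within $\delta$ of $Z_0$. Then $\lambda_{\min}(Z)\le\delta$. Take the inner product of $Z\hat z-\phi(Z_1)e_n$ with a corresponding unit eigenvector $v$. Since $\phi(Z_1)\ge\tau$, we obtain

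$$|v_n|\le\zeta:=10^4\delta\tau^{-5/2}.$$

Under the prior, orthogonal invariance makes $\pm v$ uniform on the sphere and independent of the eigenvalues. For $n\ge3$, $\Pr\{|v_n|\le\zeta\}\le\sqrt n\,\zeta$. Together with (2), this gives

$$\frac\delta{16}\Pr\{\text{rich}\}\le n^3\delta\cdot\sqrt n\,\zeta .$$

Thus $\Pr\{\text{rich}\}\le16\cdot10^4n^{7/2}\tau^{9/2}<0.01$. ∎

We will apply the lemma with a seminorm $\mathcal N$ on $\mathbb S^n$ that is determined by $Y$ and vanishes on $e_ne_n^{\mathsf T}$. We choose $\Delta$ to minimize $\mathcal N$ subject to (4). If the minimum exceeds 1, then

$$\|\Delta'\|_\circ\le\mathcal N(\Delta')\qquad\text{for all }\Delta'\in\mathbb S^n,\tag{5}$$

because changing entry $(n,n)$ can always enforce $\hat z^{\mathsf T}\Delta'\hat z=0$.

### B. What the Channel Can Deliver

**Lemma 2.** Let $\omega\sim\pi$ be independent of the noise, and let each $X_t$ be a function of $\omega$ and the past outputs. Fix $q>0$ and a set of $N_1$ *main* uses. For every other use, let $\mu_t$ be a function of the past outputs. Let $\mathcal L(y)$ be sets with $\pi(\mathcal L(y))\le e^{-\Psi/2}$. Suppose that, with probability at least $1/2$,

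$$\omega\in\mathcal L(y),\qquad\sum_{\rm main}X_t^2\le qN_1,\qquad\sum_{\rm other}(X_t-\mu_t)^2\le1 .$$

Then $\mathcal C=N_1\log(1+q)$ satisfies $\mathcal C+c(1+\sqrt{\mathcal C})\ge\Psi$.

*Proof.* Let $\mathbb Q$ generate the outputs sequentially, from $N(0,1+q)$ at main uses and $N(\mu_t,1)$ elsewhere. The log-likelihood ratio of the true law given $\omega$ to $\mathbb Q$ is

$$\frac{\mathcal C}2+\sum_{\rm main}\frac{X_t^2-q\xi_t^2+2X_t\xi_t}{2(1+q)}+\sum_{\rm other}\Big[(X_t-\mu_t)\xi_t+\frac{(X_t-\mu_t)^2}2\Big].$$

On the stated event, the two sums linear in $\xi_t$ agree with martingales stopped before their energy budgets are exceeded. Their variances, and that of the $\xi_t^2$ sum, are $O(1+\mathcal C)$ because $q/(1+q)\le\log(1+q)$.

By Chebyshev's inequality, with probability at least $1/4$ we have both $\omega\in\mathcal L(y)$ and a log-likelihood ratio of at most $\mathcal C/2+c(1+\sqrt{\mathcal C})$. Changing measure to $\pi\otimes\mathbb Q$ gives

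$$\tfrac14\le e^{\mathcal C/2+c(1+\sqrt{\mathcal C})}\,e^{-\Psi/2}.\qquad∎$$

## IV. PQ-FL: Aggregation and Hessian Estimation

We call our method *pivoted quasi-Newton FL* (PQ-FL). It has a *precoded* mode and a *raw* mode. Put $G=H$ in the first and $G=H^2$ in the second, and write $|u|=(u^{\mathsf T}Gu)^{1/2}$. Fix $0<s'<s$ and let $\rho=\ell^{1/5}$.

The PS maintains the following objects:

- a set $\mathcal I$ of $r$ pivot coordinates, spanning the subspace $\mathbb R^{\mathcal I}$;
- a model $\theta_0\in\mathbb R^{\mathcal I}$, and a model $\theta_j\in e_j+\mathbb R^{\mathcal I}$ for each coordinate $j\notin\mathcal I$;
- matrices $P,E\in\mathbb R^{d\times r}$, where $P$ has range $\mathbb R^{\mathcal I}$ and $E^{\mathsf T}HP\approx I$;
- a scale $\sigma$.

In precoded mode $E=P$. In raw mode $E$ has orthonormal columns. The $n-r$ models track the affine subspace on which the $r$ pivot derivatives vanish. This subspace has $r(n-r)$ parameters, which explains the constant $\lfloor n^2/4\rfloor$ in (1).

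### A. Model Updates via AirComp

For $r\ge1$, let $m_r=r$ in precoded mode and $m_r=d$ in raw mode. Set

$$k=\Big\lceil\frac{2\log\rho}{\log(1+s'm_r/r)}\Big\rceil,\qquad q=\rho^{2/k}-1\le\frac{s'm_r}r .$$

For model $\theta_j$, the PS obtains

$$y=\frac{\sqrt q}\sigma E^{\mathsf T}\nabla f(\theta_j)+\xi,\qquad\xi\sim N(0,I_r),$$

in $m_r$ channel uses. The clients apply $E^{\mathsf T}$ in precoded mode, and the PS applies it after reception in raw mode. The update is

$$\theta_j\leftarrow\theta_j-\frac{\sigma\sqrt q}{1+q}\,Py.\tag{6}$$

A *sweep* updates every model once and then divides $\sigma$ by $\sqrt{1+q}$. Thus $k$ sweeps divide $\sigma$ by $\rho$.

### B. Detecting New Curvature

For each $j\notin\mathcal I$, the PS forms an estimate $h_j$ of $|v|$, where $v=\theta_j-\theta_0$. It uses one transmission at $\theta_j$ and one at $\theta_0$.

In precoded mode, the signal is $a\,v^{\mathsf T}\nabla f$ with $a=2\log\ell/(\rho\sigma)^2$. Then $h_j^2$ is the positive part of the received difference divided by $a$. In raw mode, the signal is $a\nabla f$ with $a=2\sqrt d\log\ell/(\rho\sigma)$. Then $h_j$ is the norm of the received difference divided by $a$.

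### C. Updating the Hessian Estimate

To *pivot* on $j$, the PS sets $P'=[P,\ (\theta_j-\theta_0)/h_j]$, adds $j$ to $\mathcal I$, discards $\theta_j$, and multiplies $\sigma$ by $\rho^3$.

It then requests the gradients at $\theta_0$ and at $\theta_0+\sigma p$ for each column $p$ of $P'$, with gain $\rho\log\ell/\sigma$. In precoded mode they are first multiplied by $P'^{\mathsf T}$. Let $\hat Y$ have as columns the received differences divided by $\rho\log\ell$. The new matrices are

$$\begin{aligned}
\text{precoded:}\quad&S=(\hat Y+\hat Y^{\mathsf T})/2,&&P=E=P'S^{-1/2};\\
\text{raw:}\quad&S=\hat Y^{\mathsf T}\hat Y,&&P=P'S^{-1/2},\quad E=\hat YS^{-1/2}.
\end{aligned}$$

The method aborts if $S$ is not positive definite.

## V. Algorithm and Convergence Analysis

**Algorithm 1 (PQ-FL).** Start with $\mathcal I=\emptyset$, $\theta_0=0$, $\theta_j=e_j$ and $\sigma=1$. Let $\sigma_{\rm end}=\sqrt\varepsilon\rho^{-3}$ in precoded mode and $\sigma_{\rm end}=\varepsilon\rho^{-4d-3}$ in raw mode. Repeat the following *block*.

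1. Perform $k$ sweeps. If $r=0$, only divide $\sigma$ by $\rho$.
2. If $\sigma\le\sigma_{\rm end}$, output $\theta_0$ and stop.
3. Compute the $h_j$. If some $h_j>2\rho\sigma$, pivot on one such $j$.

### A. The Optimal Uplink Cost

**Theorem 1.** For all $d\ge2$, $s>0$, $\kappa\in[1,\infty]$ and $0<\varepsilon\le1/e$, every valid coded scheme with resolution $J$ satisfies

$$N\log(1+s)\ \ge\ \Phi-c\Big(\sqrt\Phi+d^2\log(dJN\ell)\Big).$$

Every valid linear scheme satisfies the same bound with $J$ replaced by $1+s$.

*Proof.* See Appendix A. ∎

If $J$, $N$ and $\ell$ are polynomial in $d$, the remainder is $O(\sqrt\Phi+d^2\log d)$. The curvature term therefore matters as soon as $\min\{\kappa,1/\varepsilon\}$ exceeds a sufficiently large power of $d$.

**Theorem 2.** Fix $d\ge2$ and $s>0$, and let $\varepsilon\to0$. Let $s'\uparrow s$ sufficiently slowly. Then precoded PQ-FL succeeds with probability $1-o(1)$ within

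$$N=(1+o(1))\,\frac{\Phi}{\log(1+s)}$$

channel uses, uniformly over $\kappa$ and over losses satisfying Assumption 1.

*Proof.* See Appendix B. ∎

**Corollary 1.** Fix $d\ge2$ and $s>0$. Among valid linear schemes and valid coded schemes with $\log J=o(\ell)$, the least number of channel uses is $(1+o(1))\Phi/\log(1+s)$ as $\varepsilon\to0$.

*Proof.* When $N=O(\ell)$, the remainder in Theorem 1 is $o(\ell)$, whereas $\Phi\ge d\ell$. Theorem 2 gives the upper bound. ∎

Optimal worst-case convergence thus has two linear phases. Reducing the gap by a factor $e$ costs $\lfloor n^2/4\rfloor/\log(1+s)$ uses until the gap reaches $1/\kappa$, and $d/\log(1+s)$ uses afterwards. In particular, a $\log\log(1/\varepsilon)$ regime such as that of [1, Corollary 1] cannot occur in this model.

### B. Scaled Gradients

**Theorem 3.** Fix $d\ge2$ and $s>0$. Let $\varepsilon\to0$ with $\kappa\ge1/\varepsilon$. The least number of rounds of a valid raw scheme is $(1+o(1))\,\Gamma\log(1/\varepsilon)$, where

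$$\Gamma=\max_{1\le r\le d}\ \frac{2(d+1-r)}{\log(1+ds/r)} .$$

Raw PQ-FL attains this value.

*Proof.* See Appendix B for the upper bound and Appendix C for the lower bound. ∎

**Corollary 2.** In the setting of Theorem 3, the limiting ratio of the optimal raw cost to the optimal linear cost lies in $[2,8)$. It tends to 2 as $s\to0$, and to $2d^2/\lfloor n^2/4\rfloor$ as $s\to\infty$.

*Proof.* The ratio is $d\,\Gamma\log(1+s)/\lfloor n^2/4\rfloor$. Now use

$$\log(1+s)\le\log(1+ds/r)\le(d/r)\log(1+s).$$

The first inequality is asymptotically tight as $s\to\infty$, and the second as $s\to0$. ∎

### C. One-Bit Oracles

**Corollary 3.** Let $\varepsilon\le d^{-c}$ for a sufficiently large absolute constant $c$. Suppose a randomized algorithm learns the sign of one adaptively chosen probe per query. Suppose also that it reaches gap $\varepsilon$ with probability at least $2/3$ under Assumption 1 with $\kappa=\infty$. Then it needs $\Omega(d^2\log(1/\varepsilon))$ queries in the worst case.

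*Proof.* See the end of Appendix A. ∎

Signs of directional derivatives and threshold tests on function values are such queries. Our losses are $(1+\sqrt d)$-Lipschitz on $[-1,1]^d$ and have a minimizer there. Corollary 3 therefore proves the continuous inner-product case of the conjecture in [12], in this range of $\varepsilon$.

## VI. Conclusion

When the PS directs analog or finite-precision access to a quadratic loss, finding the minimizer forces it, in the worst case, to locate a whole subspace of low curvature. This costs order $d^2\log\kappa$ bits at high accuracy. In fixed dimension, precoded gradients attain the optimal leading constant. For $\kappa\ge1/\varepsilon$, scaled gradients lose a factor of less than eight. The exact cost under individual power constraints for heterogeneous clients is not determined here, nor is the cost when such clients choose their own probes.

## Appendix A: Proof of Theorem 1

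All implicit constants in this appendix are absolute.

**Step 1: Reduction to coded schemes.** Given a linear scheme, clip each input at $\pm\sqrt{sN}$. This leaves the probability of every set of successful output sequences unchanged. Next, round each input toward zero to a multiple of $1/(50\sqrt N)$. Rounding does not increase the energy along any output sequence. The relative entropy between the two output laws is at most $1/5000$, so their total variation distance is at most $0.01$.

The result is a coded scheme with $J\le100N\sqrt s+2$. It thus suffices to treat coded schemes with success probability at least $2/3-0.01$. Put $Q=JN$.

If $A<17\log(1/\tau)$, take $H=I$ and $\theta^\star$ uniform in the unit ball. Success confines $\theta^\star$ to a set of prior probability at most $(2\varepsilon)^{d/2}$. After fixing the seed by averaging, Lemma 2 proves the theorem, since $d^2A=O(d^2\log d)$. Assume from now on that $A\ge17\log(1/\tau)$.

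**Step 2: The hard losses.** Fix $1\le r\le d$ and put $\eta^2=\tau^{-17}e^{-A}\le1$. Let $V\in\mathbb R^{r\times(n-r)}$ have independent entries uniform on $[-1/(n\ell),1/(n\ell)]$. Draw $Z$ independently as in Section III. Define

$$R=\begin{pmatrix}I_r&-V\\0&\eta I_{n-r}\end{pmatrix},\qquad M=R^{\mathsf T}ZR,\qquad\bar\theta=\binom\theta\tau,$$

and let $f(\theta)$ be $\frac18\bar\theta^{\mathsf T}M\bar\theta$ minus its value at $\theta=0$.

Since $\|V\|\le1/2$, the singular values of $R$ lie in $[2\eta/3,3/2]$. For regular $Z$, it follows that

$$\kappa^{-1}I\preceq\tfrac19\eta^2\tau I\preceq H\preceq I .$$

The map $\theta\mapsto z=R\bar\theta/(\eta\tau)$ is an affine bijection onto $\{z_n=1\}$. Hence $\|\theta^\star\|\le\frac32\tau\|z^\star\|\le1$, and Assumption 1 holds. If $\hat\theta$ has gap at most $\varepsilon$, its image $\hat z$ satisfies

$$\hat z^{\mathsf T}Z\hat z-\phi(Z)\le\frac{8\varepsilon}{\eta^2\tau^2}\le\delta^2e^{-(\ell-A)}.\tag{7}$$

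In particular, $\hat z$ solves $Z$.

**Step 3: The tests control every direction.** Fix $V$, the seed and the channel noise. The scheme becomes a binary decision tree on $Z$ of depth at most $Q$. Each test is an affine function $L$ of $M$. Discard constant tests, and scale the others so that their linear parts $\dot L$ have unit norm. No test depends on $Z_{nn}$, because $R^{\mathsf T}e_ne_n^{\mathsf T}R=\eta^2e_ne_n^{\mathsf T}$ and $M_{nn}$ does not affect $f$.

Put $U=300Q$. We introduce an auxiliary observer who walks down the tree by predicting the outcomes. At a test $L$, let $\mu$ and $\varsigma$ be the observer's posterior mean and standard deviation of $L(M)$.

- If $|\mu|>U\varsigma$, the observer predicts the sign of $\mu$.
-Otherwise, it measures $L(M)+\varsigma\chi/U$, where $\chi$ is independent with density $e^{-|\chi|}/2$. It predicts the sign of this measurement.

The observer's posterior is always log-concave. Marginals of log-concave laws are log-concave, and a one-dimensional log-concave density with standard deviation $\varsigma$ is at most $1/\varsigma$ [16]. A measured test is therefore mispredicted with probability at most $2/U$.

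Chebyshev's inequality gives $\Pr\{|L(M)-\mu|>U\varsigma\}\le U^{-2}$. So, except with probability $0.01$, all predictions are correct and every measured test satisfies

$$|L(M)|\le2U\varsigma\le5U .$$

The last inequality uses $\|M\|_F\le9/4$.

The observer's log-likelihood is 1-Lipschitz in the seminorm

$$\mathcal N(\Delta)=\sum_{\rm measured}\frac U\varsigma\,\big|\dot L(R^{\mathsf T}\Delta R)\big| .$$

A unit direction with $\mathcal N(\Delta)\le1$ gives a flat chord, since $e^2<8$. Apply Lemma 1 to the output at the observer's leaf. Except with further probability $0.02$, success on a regular $Z$ implies (5), and hence

$$\|\Delta\|_\circ\le2U^2\sum_{\rm measured}\frac{|\dot L(R^{\mathsf T}\Delta R)|}{|L(M)|}\qquad\text{for all }\Delta .$$

The functionals $\dot L/|L(M)|$ in this sum thus span the $(D-1)$-dimensional space of functionals that ignore entry $(n,n)$. Choose from them a basis of largest absolute determinant. By Cramer's rule, every other functional in the sum has coefficients of modulus at most 1 in this basis. The selected tests $L_1,\dots,L_{D-1}$ therefore satisfy

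$$\|\Delta\|_\circ\le2U^2Q\sum_{i=1}^{D-1}\frac{|\dot L_i(R^{\mathsf T}\Delta R)|}{|L_i(M)|}\qquad\text{for all }\Delta.\tag{8}$$

We also need a lower bound on the margins. As a function of $Z$, each test has a linear part of norm at least $4\eta^2/9$. The density bound in Section III gives $\Pr\{|L(M)|\le u\}\le n^{O(n^2)}u/\eta^2$. The tree has fewer than $2^Q$ test nodes. By a union bound, except with further probability $0.01$,

$$\eta^22^{-Q}n^{-cn^2}\le|L_i(M)|\le5U\qquad\text{for all }i.\tag{9}$$

Now average over $V$, the seed and the noise. The probability that $Z$ is regular, the scheme succeeds, and some of its tests satisfy (8) and (9) is at least $2/3-0.06>1/2$. Fix a seed for which this probability is at least $1/2$.

**Step 4: The PS can list the loss.** The output sequence $y$ determines $\hat\theta$ and all the named tests. Let $\mathcal L(y)$ consist of the pairs $(V,Z)$ for which $Z$ is regular, $\hat\theta$ has gap at most $\varepsilon$, and some $D-1$ of these tests satisfy (8) and (9).

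Classify its members by the selected tests and the integers $\lfloor\log_2|L_i(M)|\rfloor$. By (9), there are at most $\exp(O(n^2\log(nQ\ell)))$ classes.

Take $(V,Z)$ and $(V',Z')$ in one class, and set $\Delta=R^{-\mathsf T}M'R^{-1}-Z$. Then

$$|\dot L_i(R^{\mathsf T}\Delta R)|=|L_i(M')-L_i(M)|\le3|L_i(M)| .$$

So (8) gives $\|\Delta\|_\circ\le6U^2QD$. On the other hand,

$$R'R^{-1}=\begin{pmatrix}I&(V-V')/\eta\\0&I\end{pmatrix},$$

so the upper right block of $\Delta$ is

$$Z'_{11}(V-V')/\eta+Z'_{12}-Z_{12}.$$

Since $Z'_{11}\succeq\tau I$, we get $\|V-V'\|_F\le\eta(6U^2QD+2)/\tau$. Each class thus confines $V$ to a set of probability at most

$$\eta^{r(n-r)}\exp\big(O(n^2\log(nQ\ell))\big).$$

For fixed $V$ and $y$, the vector $\hat z$ is fixed. By (3) and (7), members of the list satisfy $\|\Pi Z\hat z\|\le e^{-(\ell-A)/2}$. Given the other entries of $Z$, this confines $Z_{1n},\dots,Z_{dn}$ to a cube of side $2e^{-(\ell-A)/2}$. Its probability is at most $n^{O(n^2)}e^{-d(\ell-A)/2}$.

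Choose $r=\lfloor n/2\rfloor$ and multiply these bounds. By (1), the prior probability of $\mathcal L(y)$ is at most $e^{-\Psi/2}$, where

$$\Psi=\Phi-O\big(d^2\log(dQ\ell)\big).\tag{10}$$

Lemma 2, with all uses main and $q=s$, proves the theorem. ∎

**Proof of Corollary 3.** An algorithm making $N$ sign queries is already a decision tree with $Q=N$. Use its answer string in place of $y$, and take $c$ large enough that $A=\ell\ge17\log(1/\tau)$. Steps 2–4 give (10). There are at most $2^N$ answer strings, so $2^Ne^{-\Psi/2}\ge1/2$.

If $N\le d^2\ell$, the remainder in (10) is $O(d^2\log(d\ell))$. For $c$ large enough, this is at most $\Phi/2$. Hence $N=\Omega(d^2\ell)$. ∎

## Appendix B: Proof of Theorem 2 and the Upper Bound in Theorem 3

Fix $s'<s$. Implicit constants may depend on $d$ and $s'$, and $\ell$ is large.

Each block divides $\sigma$ by $\rho$, and at most $d$ pivots multiply it by $\rho^3$. The method therefore takes $O(\ell)$ channel uses. With probability $1-o(1)$, every channel noise sample has modulus at most $\log\ell$. We work on this event. It implies

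$$\big|h_j-|\theta_j-\theta_0|\big|\le\rho\sigma.\tag{11}$$

**Step 1: Invariants.** Let $\operatorname{dist}$ refer to the seminorm $|\cdot|$. Define

$$u_j=\theta_j-\theta^\star,\qquad w_j=E^{\mathsf T}Hu_j/\sigma,\qquad\nu=\max_{j\notin\mathcal I}\operatorname{dist}(e_j,\mathbb R^{\mathcal I}),$$

with $\nu=0$ if $r=d$. We prove the following by induction:

- (a) $P^{\mathsf T}GP=I+O(1/\rho)$ and $E^{\mathsf T}HP=I+O(1/\rho)$.
- (b) $\|w_j\|=O(\log\ell)$ for every model.
- (c) $\nu\le3\rho\sigma$ at the start of each block, so $\nu\le3\rho^2\sigma$ throughout it.

All three hold initially. We first record two consequences.

In both modes, $\|E^{\mathsf T}Hu\|\le2|u|$. Split $u$ into a nearest point of $\mathbb R^{\mathcal I}$ and a remainder. Then (a) gives

$$|u|\le(1+O(1/\rho))\,\|E^{\mathsf T}Hu\|+4\operatorname{dist}(u,\mathbb R^{\mathcal I}).\tag{12}$$

Since $\|\theta^\star\|\le1$, we have $\operatorname{dist}(u_j,\mathbb R^{\mathcal I})\le(1+\sqrt d)\nu$. Therefore

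$$|u_j|\le(1+O(1/\rho))\,\sigma\|w_j\|+O(\nu)=O(\rho^2\sigma).\tag{13}$$

By (6) and (a), a sweep maps each $w=w_j$ to

$$w^+=\frac{w-\sqrt q\,\xi}{\sqrt{1+q}}+O\Big(\frac{\|w\|+\|\xi\|}\rho\Big).\tag{14}$$

Here $q$ is bounded away from zero, so (b) is preserved. If no pivot occurs, (11) gives $\nu\le\max_j|\theta_j-\theta_0|\le3\rho\sigma$, which is (c).

Suppose instead that the PS pivots on $j$, and put $p=(\theta_j-\theta_0)/h_j$. By (11), $1/2\le|p|\le3/2$. By (b), $\|E^{\mathsf T}Hp\|=O(\log\ell/\rho)$. So (12) gives $\operatorname{dist}(p,\mathbb R^{\mathcal I})\ge1/9$. The eigenvalues of $P'^{\mathsf T}GP'$ therefore lie between two positive constants.

The matrix $\hat Y$ estimates $P'^{\mathsf T}HP'$ in precoded mode, and $HP'$ in raw mode, with error $O(1/\rho)$. Thus $S=P'^{\mathsf T}GP'+O(1/\rho)$, and the new $P,E$ satisfy (a). Pivoting cannot increase $\nu$. Since $\sigma$ is multiplied by $\rho^3$, (13) restores (b), and (c) holds as well.

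**Step 2: Accuracy.** In precoded mode, the final gap is

$$\tfrac12|u_0|^2=O(\rho^4\sigma_{\rm end}^2)\le\varepsilon .$$

In raw mode, the gap is at most $\frac12\|u_0\|\,|u_0|$, so we also need to bound $\|u_0\|$. Let $B$ be the maximum of $1$, $\sigma\|P\|$ and the Euclidean norms of the models. A pivot multiplies $B$ by $O(\rho^3)$. Between pivots, the steps (6) have length $O(\sigma\|P\|\log\ell)$, and $\sigma$ decreases geometrically. Together they multiply $B$ by $O(\log\ell)$. Hence $B\le\rho^{4d}$, and the gap is $O(\rho^{4d+2}\sigma_{\rm end})\le\varepsilon$.

**Step 3: Channel uses.** A block with $r\ge1$ pivots takes

$$(n-r)m_rk+O(1)=(1+o(1))\,\frac{2(n-r)m_r\log\rho}{\log(1+s'm_r/r)}$$

uses. A block with $r=0$ takes $O(1)$ uses. After $i$ blocks, $\sigma\le\rho^{3d-i}$.

In precoded mode, there are at most $\ell/(2\log\rho)+O(1)$ blocks. While $r<d$, we have $\nu\ge\kappa^{-1/2}$. By (c), at most $A/(2\log\rho)+O(1)$ blocks have $r<d$. Now $r(n-r)\le\lfloor n^2/4\rfloor$, and $r(n-r)=d$ when $r=d$. The total is therefore at most $(1+o(1))\Phi/\log(1+s')$.

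In raw mode, there are at most $\ell/\log\rho+O(1)$ blocks. This gives at most $(1+o(1))\Gamma\ell$ rounds, with $s'$ in place of $s$. In either mode, pad the run with idle uses up to the stated bound $N$.

**Step 4: Energy.** Call a block *quiet* if $\nu\le\sigma/\rho$ after its first step. If a block is not quiet, (11) forces a pivot or termination within three more blocks. So only $O(1)$ blocks are not quiet.

Put $x=\max_j|u_j|/(\rho\sigma)$. The transmissions of Section IV-B use energy $O((x^2+x^4)\log^2\ell)$ per block. By (13), this is $o(1)$ in a quiet block. The other blocks and all pivots use total energy $O(\rho^4\log^2\ell)=o(\ell)$.

An update in a quiet block uses energy $q\|w\|^2$ in precoded mode. By (13), it uses at most $q\|w\|^2+o(1)$ in raw mode. Squaring (14) gives

$$q\|w\|^2=qr+(1+q)\big(\|w\|^2-\|w^+\|^2\big)+\big[q(\|\xi\|^2-r)-2\sqrt q\langle w,\xi\rangle\big]+o(1).$$

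The first term is at most $s'm_r$. The second telescopes between pivots.

Under the original probability law, the bracketed terms are martingale differences. Stop their sum when (b) first fails. Its variance is then $O(\ell\log^2\ell)$, so the sum is $o(\ell)$ with probability $1-o(1)$.

The total energy is thus at most $s'N+o(\ell)\le sN$. Letting $s'\uparrow s$ sufficiently slowly completes the proof. ∎

## Appendix C: Proof of the Lower Bound in Theorem 3

Since $\log(1+ds/(d-1))\le2\log(1+s)$, the maximum defining $\Gamma$ is attained at some $r\le d-1$. Fix such an $r$. Implicit constants may depend on $d$ and $s$, and we may assume $N=O(\ell)$.

Use the losses from Step 2 of Appendix A. Here $A=\ell$ and $\eta^2=\tau^{-17}\varepsilon$. Index the rounds by $t$, with gains $a_t$ and models $\theta_t$. Split $\bar\theta_t=(\alpha_t,\beta_t)\in\mathbb R^r\times\mathbb R^{n-r}$.

**Step 1: The gains must be large in every direction.** Apply Lemma 1 with $Y$ consisting of $V$, the seed and the channel outputs. Use the seminorm

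$$\mathcal N(\Delta)=\ell\Big(\sum_ta_t^2\,\big\|\tfrac14\Pi R^{\mathsf T}\Delta R\bar\theta_t\big\|^2\Big)^{1/2}.$$

Suppose a unit direction has $\mathcal N(\Delta)\le1$. For fixed outputs, moving along its chord changes the vector of all channel inputs by at most $2/\ell$. The log-likelihood changes by at most $2\|\xi\|/\ell+2/\ell^2$. This is $o(1)$ with probability $1-o(1)$, and the chord is then flat.

Hence, with probability greater than $1/2$, the matrix $Z$ is regular, the scheme succeeds, and (5) holds.

Let $g=(g_1,g_0)\in\mathbb R^{d-r}\times\mathbb R$ be a unit vector. Choose a unit vector $e$ parallel to $g_1$, arbitrarily if $g_1=0$. Let $\Delta$ vanish outside its lower right block, and let that block be

$$\begin{pmatrix}eg_1^{\mathsf T}&g_0e\\g_0e^{\mathsf T}&0\end{pmatrix}.$$

Then $\Delta$ is symmetric, $\|\Delta\|_\circ\ge1$, and $\Pi R^{\mathsf T}\Delta R\bar\theta_t=\eta^2(0,\,e\langle g,\beta_t\rangle)$. So (5) implies

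$$\sum_ta_t^2\beta_t\beta_t^{\mathsf T}\succeq\frac{16}{\ell^2\eta^4}\,I.\tag{15}$$

Fix a regular $Z$ and a seed for which success and (15) hold together with probability at least $1/2$.

**Step 2: The power constraint locates $V$.** Put

$$W=V-\eta Z_{11}^{-1}Z_{12},\qquad Z_{\rm s}=Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}.$$

Completing the square gives

$$\bar\theta^{\mathsf T}M\bar\theta=(\alpha-W\beta)^{\mathsf T}Z_{11}(\alpha-W\beta)+\eta^2\beta^{\mathsf T}Z_{\rm s}\beta .$$

The first $r$ and the last $d-r$ inputs of round $t$ are therefore

$$X_t'=\frac{a_t}4Z_{11}(\alpha_t-W\beta_t),\qquad X_t''=\Pi\Big(-W^{\mathsf T}X_t'+\frac{a_t\eta^2}4Z_{\rm s}\beta_t\Big).\tag{16}$$

Condition (15) depends only on $y$. If it holds, let $\mathcal L(y)$ be the set of $V$ whose inputs along $y$ have energy at most $sN$. Otherwise let $\mathcal L(y)$ be empty. Two members $V,\tilde V$ of the list satisfy

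$$\sum_t\frac{a_t^2}{16}\big\|Z_{11}(V-\tilde V)\beta_t\big\|^2\le4sN .$$

By (15), $\|V-\tilde V\|_F=O(\ell^{3/2}\varepsilon)$. The list thus has prior probability at most

$$\exp\big(-r(n-r)\ell+O(\log\ell)\big).$$

**Step 3: Only $r$ uses per round are informative.** Take the first $r$ uses of every round as main. Then $N_1=rN/d$, and their energy budget corresponds to $q=ds/r$.

For the other uses, take the entries of $a_t\eta^2\Pi Z_{\rm s}\beta_t/4$ as the predictions in Lemma 2. They do not depend on $V$ given the past outputs. By (16), the total squared prediction error on success is at most

$$\|W\|^2sN=O(1/\ell)\le1 .$$

Lemma 2 now gives

$$\frac{rN}d\log\Big(1+\frac{ds}r\Big)\ge2r(n-r)\ell-o(\ell).$$

Hence the number of rounds $N/d$ is at least $(1-o(1))\Gamma\ell$. ∎
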